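\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}

\DeclareMathOperator{\GW}{GW}
\DeclareMathOperator{\LGW}{LGW}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\rep}{rep}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\im}{im}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\ZZ}{\mathbb{Z}}
\renewcommand{\SS}{\mathbb{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbf{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Near-Optimal Linearization of the Gromov--Wasserstein Distance\\ on Finite Spaces with Arbitrary Weights}
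\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear versions of the Gromov--Wasserstein (GW) distance replace each input by a vector, so that pairwise comparisons become cheap. We determine, up to a logarithmic factor, how accurate such a replacement can be. The class of all metric measure spaces with at most $n$ points, with no restriction on weights or distances, embeds into a Hilbert space with distortion $O(\sqrt n\log^{3/2}n)$. Conversely, distortion $\Omega(\sqrt n)$ is necessary, even for a family of point clouds on which the linear GW distance equals the GW distance.
\end{abstract}

\section{Introduction}

Gromov--Wasserstein (GW) distances \cite{Mem,Sturm} compare metric measure spaces through their internal distances. They apply to shapes, graphs and weighted point clouds, but every evaluation is a non-convex quadratic program. For a large set of inputs, one would therefore like to process each input once and to compare vectors afterwards.

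With this aim, Beier, Beinert and Steidl \cite{BBS} transferred linear optimal transport \cite{Wang} to the GW setting. Their linear GW distance (LGW) compares the inputs in the tangent space at a reference. Beier and Beinert \cite{BB} characterized it as a limit of multi-marginal problems, and they single out the choice of the reference as decisive for its accuracy. Behind this choice lies a more basic question: how accurate can a linearization of GW be at all?

For Wasserstein spaces, bi-H\"older embeddings of large subsets are available \cite{DM,LM}, whereas the whole space over $\mathbb R^3$ has no bi-Lipschitz embedding into a Hilbert space \cite{ANN}. Spaces with exactly $n$ points and uniform weights are essentially matrices modulo permutations. Such orbit spaces have finite distortion \cite{EB}. The general bound recorded in \cite{BDMQV} is polynomial in the order of the group, which here is $n!$, and the same paper exhibits permutation actions with unbounded distortion. Free weights change the problem. They rule out finite-dimensional embeddings, as observed for the Wasserstein distance in \cite{AD}, and optimal plans split mass, so that no finite group describes the matchings. We are not aware of an earlier proof that the GW distortion is finite in this case.

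In this paper, we show that the optimal distortion for spaces with at most $n$ points and arbitrary weights lies between $c\sqrt n$ and $C\sqrt n\log^{3/2}n$. The main new ingredient is a covering theorem for GW balls. It assigns a complexity to every space and every scale, and these complexities add up to $O(n\log^2n)$ over all scales, however degenerate the weights are. Weighting scales by a summable quantity is the idea of measured descent \cite{KLMN}; see also \cite{CMMV} for unions of Euclidean spaces. The lower bound combines the code quotients of Khot and Naor \cite{KN} with the gadgets of Cai, F\"urer and Immerman \cite{CFI}, whose robust use goes back to \cite{OWWZ}. Further borrowed ideas are credited where they occur.

\section{Linearizations of Gromov--Wasserstein}

This section contains the definitions, two examples and the main results.

A \emph{finite gauged space} is a triple $\XX=(I,a,p)$, where $I$ is a finite set of \emph{atoms}, $a$ is a real symmetric $I\times I$ matrix, and $p$ is a positive probability vector. If $a$ is a metric, $\XX$ is a \emph{metric measure space (mm-space)}. For a second space $\YY=(I',b,q)$ and a transport plan $\pi\in\Pi(p,q)$, we set
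\[
\cost(\pi)^2\coloneqq\sum_{\alpha,\beta,j,l}|a_{\alpha\beta}-b_{jl}|^2\pi_{\alpha j}\pi_{\beta l},
\qquad
\GW(\XX,\YY)\coloneqq\min_{\pi\in\Pi(p,q)}\cost(\pi).
\]
Let $\G_n$ be the set of gauged spaces with at most $n$ atoms, where spaces at distance zero are identified. A \emph{linearization} of $\mathcal M\subset\G_n$ with \emph{distortion} at most $K$ is a map $\Theta$ into a Hilbert space such that
\[
\GW(\XX,\YY)\le\|\Theta(\XX)-\Theta(\YY)\|\le K\GW(\XX,\YY),\qquad \XX,\YY\in\mathcal M.
\]

\begin{example}
For a reference $\SS$, let $\LGW_\SS(\XX,\YY)$ be the least cost of the $(\XX,\YY)$-marginal of a three-plan whose $(\SS,\XX)$- and $(\SS,\YY)$-marginals are optimal \cite{BBS,BB}. To obtain vectors, one selects a map $T$ from $\SS$ to each input $\XX$, for instance by barycentric projection, and uses the kernel $a\circ(T\times T)$. This is a map into an $L^2$ space. The same is true if squared distances are averaged over several references.
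\end{example}

\begin{example}
Let $\XX_{w,d}$ consist of two points at distance $d$ with weights $w$ and $1-w$. For $w,w'\in[\frac14,\frac13]$, the distance $\GW(\XX_{w,1},\XX_{w',1})$ is of order $|w-w'|^{1/2}$. Moreover, the spaces $\XX_{4^{-k},2^k}$, $k\ge1$, form an infinite bounded set with mutual distances at least $1$. Hence not even $\G_2$ embeds bi-Lipschitzly into a finite-dimensional orbit space.
\end{example}

We write $A\lesssim B$ or $A=O(B)$ if $A\le CB$ with an absolute constant $C$, and $A\asymp B$ if both directions hold.

\begin{theorem}[Linearization]\label{thm:main}
For every $n\ge2$, the space $\G_n$ has a linearization with distortion $O(\sqrt n\log^{3/2}n)$.
\end{theorem}

\begin{theorem}[Lower Bound]\label{thm:lower}
For every large $n$, there are a finite family $\mathcal M$ of Euclidean point clouds with at most $n$ points and uniform weights, and a reference $\SS$, with the following properties.
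\begin{enumerate}[(i)]
\item We have $\LGW_\SS=\GW$ on $\mathcal M$.
\item Every linearization of $\mathcal M$ has distortion $\gtrsim\sqrt n$.
\item There is $R>0$ as follows. Suppose that each space is summarized by $b\ge1$ bits, using shared randomness, and that two summaries suffice to distinguish $\GW\le R/K$ from $\GW\ge R$ with probability $\frac23$, where $K>1$. Then $K\gtrsim\sqrt{n/b}$.
\end{enumerate}
\end{theorem}

Sturm's space of gauged measure spaces contains $\G_n$ and is a complete geodesic space of nonnegative curvature \cite[Thm~5.8]{Sturm}. We use two consequences.
\begin{enumerate}[(a)]
\item \emph{Markov type 2} \cite{Ohta}. Every stationary reversible Markov chain $(\xi_k)$ on a finite subset of $\G_n$ satisfies $\E\GW(\xi_0,\xi_k)^2\lesssim k\,\E\GW(\xi_0,\xi_1)^2$.
\item \emph{Extension} \cite{LS}. Every Lipschitz map from a subset of $\G_n$ into a Hilbert space extends to $\G_n$ with the same constant.
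\end{enumerate}
Since $\G_n$ grows with $n$, we assume in the proof of Theorem~\ref{thm:main} that $n$ is a sufficiently large power of two. We put
\[
\Lambda\coloneqq n^{20},\qquad D\coloneqq\sqrt{\log n},
\]
and $o(1)$ denotes a quantity that tends to zero uniformly as $n\to\infty$.

\section{Local Charts}

In this section, we group the atoms of a space around well-separated centres. Once the centres are labeled, an explicit Hilbert space chart becomes available.

We write $\|a\|_p^2\coloneqq\sum p_\alpha p_\beta a_{\alpha\beta}^2$ and define the \emph{row distance} by
\[
\rho_\XX(\alpha,\beta)^2\coloneqq\sum_\gamma p_\gamma|a_{\alpha\gamma}-a_{\beta\gamma}|^2.
\]
A set of atoms is \emph{$t$-separated} if $\sqrt{p_\alpha}\,\rho_\XX(\alpha,\beta)\ge t$ for all distinct $\alpha,\beta$ in it. Given a plan $\pi$ between $\XX$ and $\YY$, we regard the \emph{rows} $\varphi_\alpha(\beta,l)\coloneqq a_{\alpha\beta}$ and $\chi_j(\beta,l)\coloneqq b_{jl}$ as elements of $L^2(\pi)$. Then
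\begin{equation}\label{eq:rows}
\|\varphi_\alpha-\varphi_\beta\|=\rho_\XX(\alpha,\beta),\quad
\|\chi_j-\chi_l\|=\rho_\YY(j,l),\quad
\sum\pi_{\alpha j}\|\varphi_\alpha-\chi_j\|^2=\cost(\pi)^2.
\end{equation}
In particular,
\begin{equation}\label{eq:rowcomp}
|\rho_\XX(\alpha,\beta)-\rho_\YY(j,l)|\le2\cost(\pi)\min(\pi_{\alpha j},\pi_{\beta l})^{-1/2}.
\end{equation}
If $\YY$ arises from $\XX$ by replacing $p$ with $q\le Mp$, zero weights being allowed, then changing one argument of $a$ at a time gives
\begin{equation}\label{eq:reweight}
\cost(\pi)\le(1+\sqrt M)\Bigl(\sum\pi_{\alpha\beta}\,\rho_\XX(\alpha,\beta)^2\Bigr)^{1/2}.
\end{equation}

\paragraph{Pruning.}
Order the atoms of $\XX\in\G_n$ by non-increasing weight. The \emph{parent} of $\alpha$ is a $\rho_\XX$-nearest earlier atom. Let $\tau_\alpha$ be $\sqrt{p_\alpha}$ times the distance to the parent, with $\tau_\alpha=\infty$ for the first atom. For $t>0$, the set $I_t\coloneqq\{\alpha:\tau_\alpha\ge t\}$ is $t$-separated. Let $\rep_t(\alpha)$ be the first element of $I_t$ in the chain of parents starting at $\alpha$, and put $p^t\coloneqq(\rep_t)_\#p$ and $\XX_t\coloneqq(I_t,a,p^t)$. Weights do not decrease along the chain. Together with \eqref{eq:reweight}, this yields
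\begin{equation}\label{eq:prune}
\sqrt{p_\alpha}\,\rho_\XX(\alpha,\rep_t\alpha)\le nt,\qquad
p\le p^t\le np\ \text{ on }I_t,\qquad
\cost\bigl((\mathrm{id},\rep_t)_\#p\bigr)\le2n^2t.
\end{equation}

\paragraph{Flow norms.}
Let $|J|\le n$, and let $\ell$ be symmetric and positive on pairs of distinct elements of $J$. For $\xi\in\mathbb R^J$ with sum zero, set
\[
|\xi|_\ell\coloneqq\min\Bigl\{\sum_{j\ne l}f_{jl}\,\ell(j,l)^2:\ f\ge0,\ \xi=\sum_{j\ne l} f_{jl}(\one_l-\one_j)\Bigr\}.
\]
If $\ell$ is a metric and $\xi$ is supported in $J'\subset J$, then decomposing a flow into paths and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:restrict}
|\xi|_\ell\le|\xi|_{\ell|J'}\le n|\xi|_\ell.
\end{equation}
Furthermore, there is a map $\Psi_\ell$ from the probability vectors on $J$ into a Hilbert space with
\begin{equation}\label{eq:psi}
|P-P'|_\ell\le\|\Psi_\ell(P)-\Psi_\ell(P')\|^2\lesssim D^2|P-P'|_\ell.
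\end{equation}
This is Charikar's construction \cite{Cha}. Indeed, $|\cdot|_\ell$ is the transportation norm of the shortest path metric with edge lengths $\ell^2$. This metric is dominated by a random tree metric with expected stretch $O(\log n)$ \cite{FRT}. On a tree, the transportation norm is a weighted $\ell^1$ norm of subtree masses, and $|s-s'|=\|\one_{[0,s]}-\one_{[0,s']}\|_{L^2}^2$.

\paragraph{Layouts.}
A \emph{layout} is a space $\YY$ with at most $n$ atoms which are partitioned into clusters indexed by a set $J$. Each cluster is ordered by non-decreasing weight. Its last atom is its \emph{centre}, which we denote by the index $j$ as well. The cluster masses $P_j$ thus satisfy $q_j\le P_j\le nq_j$. We speak of a \emph{$\theta$-layout} if the centres are $\theta$-separated.

Place the atoms of cluster $j$, in their order, as consecutive intervals of lengths $q_i$ in $\{j\}\times[0,P_j)$, and prolong the interval of the centre to infinity. This turns $b$ into a kernel $K_\YY$ on $J\times[0,\infty)$. For $L\in(0,\infty)^J$, let $\Omega_L\coloneqq\bigcup_j\{j\}\times[0,L_j)$, and let $\|\cdot\|_L$ be the norm of $L^2(\Omega_L^2)$. For layouts with the same index set, we define
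\[
\Delta(\YY,\YY')^2\coloneqq\|K_\YY-K_{\YY'}\|_P^2+|P-P'|_\YY,
\]
where $|\cdot|_\YY$ is the flow norm of $\rho_\YY$ on the centres. For different index sets, $\Delta\coloneqq\infty$. If no clusters are specified, all clusters are singletons, and $\Delta^2=\|b-b'\|_q^2+|q-q'|_\YY$. For a bijection $\lambda\colon J'\to J$, the layout $\YY^\lambda$ has cluster $\lambda(j)$ of $\YY$ as its cluster $j$. Clearly $\Delta(\YY^\lambda,\YY'^\lambda)=\Delta(\YY,\YY')$.

A \emph{frame} is a triple $F=(J,L,\ell)$. It \emph{fits} $\YY$ if $|\log(L_j/P_j)|\le n^{-2}$ and $|\log(\ell(j,l)/\rho_\YY(j,l))|\le n^{-2}$ for all centres $j$ and all $l\ne j$. Its \emph{chart} is
\[
\Phi_F(\YY)\coloneqq\bigl(K_\YY|_{\Omega_L^2},\,\Psi_\ell(P)\bigr).
\]

\begin{lemma}[Charts]\label{lem:chart}
Let $\YY,\YY',\YY''$ be layouts with the same index set.
\begin{enumerate}[(i)]
\item If $F$ fits $\YY$ and $\YY'$, then $\Delta(\YY,\YY')\lesssim\|\Phi_F(\YY)-\Phi_F(\YY')\|\lesssim D\,\Delta(\YY,\YY')$.
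\item Let $\YY$ be a $\theta$-layout and $\eta\le n^{-2}$. If $|P-P'|_\YY\le\eta^2\theta^2$, then $|P_j-P_j'|\le\eta^2q_j$. If $\Delta(\YY,\YY')\le\eta\theta$, then also $\rho_{\YY'}=(1+O(\sqrt n\,\eta))\rho_\YY$ on the centres, and
\[
\GW(\YY,\YY')\lesssim\Delta(\YY,\YY')\asymp\Delta(\YY',\YY).
\]
\item If all three are $\theta$-layouts and $\Delta(\YY,\YY'),\Delta(\YY',\YY'')\le\theta/n^2$, then $\Delta(\YY,\YY'')\lesssim\Delta(\YY,\YY')+\Delta(\YY',\YY'')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $P'_j/P_j$ and $L_j/P_j$ differ from $1$ by at most $\frac1{4n}$. Then the ray $\{j\}\times[(1-\frac1{2n})P_j,\infty)$ belongs to the centre in both layouts. Its intersections with $\Omega_P$ and $\Omega_L$ have comparable lengths, so
\begin{equation}\label{eq:tail}
\|K_\YY-K_{\YY'}\|_L\asymp\|K_\YY-K_{\YY'}\|_P.
\end{equation}
Together with \eqref{eq:psi}, this proves (i).

For (ii), take an optimal flow $f$ for $P'-P$. Every edge at $j$ has squared length at least $\theta^2/q_j$. Hence the total flow into and out of $j$ is at most $\eta^2q_j$, which gives the first claim. Let $\tilde\YY$ be the space given by $K_\YY$ on $\Omega_{P'}$. It differs from $\YY$ only in the weights of the centres, by factors $1+O(\eta^2)$. Adding a nonnegative diagonal to $f$ yields a plan from $\YY$ to $\tilde\YY$, whose cost is $O(\Delta(\YY,\YY'))$ by \eqref{eq:reweight}. The identity of $\Omega_{P'}$ couples $\tilde\YY$ and $\YY'$, also with cost $O(\Delta(\YY,\YY'))$ by \eqref{eq:tail}. This bounds $\GW$. The second plan puts mass at least $P_j/(4n)$ on the pair of centres $(j,j)$, so \eqref{eq:rowcomp} gives the claim on $\rho_{\YY'}$. Consequently, $|\cdot|_\YY\asymp|\cdot|_{\YY'}$. This and \eqref{eq:tail} imply the symmetry in (ii), as well as (iii).
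\end{proof}

Below, $\Delta$ is only used in the range where (ii) and (iii) apply. We use its approximate symmetry and triangle inequality without further mention.

\begin{lemma}[Matching]\label{lem:match}
Let $\ZZ=(I,a,p)$ have a $T$-separated set $I^*$ of atoms, and let $\ZZ$ and $\YY$ each have at most $|I^*|+k\le n$ atoms. Let $\pi$ be a plan between them with $\cost(\pi)\le\eta T$, where $\eta\le1/n$. Then all but at most $2k$ atoms $\alpha\in I^*$ can be \emph{matched} with distinct atoms of $\YY$, again named $\alpha$, such that:
\begin{enumerate}[(i)]
\item $p_\alpha$ and $q_\alpha$ equal $(1+O(\eta^2))\pi_{\alpha\alpha}$, and $\|\varphi_\alpha-\chi_\alpha\|\lesssim\cost(\pi)/\sqrt{p_\alpha}$.
\item The rows of all other atoms are at distance at least $T/(8\sqrt{p_\alpha})$ from $\varphi_\alpha$ and $\chi_\alpha$.
\item If $\beta\in I^*$ is unmatched and $\pi_{\beta j}\ge p_\beta/n$, then $j$ is unmatched.
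\end{enumerate}
If $k=0$, then the atoms of $\YY$ are $T/2$-separated and $\Delta(\ZZ,\YY)\lesssim\cost(\pi)$.
\end{lemma}

\begin{proof}
The balls of radius $T/(4\sqrt{p_\alpha})$ around $\varphi_\alpha$, $\alpha\in I^*$, are disjoint. By \eqref{eq:rows}, the atom $\alpha$ sends mass at most $16\eta^2p_\alpha$ to atoms whose rows lie outside its ball. Thus each ball contains a row of $\YY$. By counting, all but $2k$ balls contain the row of exactly one atom of each space, and we match these atoms. This gives (iii) and the estimates for $p_\alpha$ and $\|\varphi_\alpha-\chi_\alpha\|$. Then (ii) follows, and (ii) with \eqref{eq:rows} gives the estimate for $q_\alpha$.

If $k=0$, all atoms are matched. The separation follows from \eqref{eq:rowcomp}, and $\|a-b\|_p\lesssim\cost(\pi)$ follows from (i). The off-diagonal part of $\pi$ is a flow for $q-p$, and $\rho_\ZZ(\alpha,\beta)\le2\|\varphi_\alpha-\chi_\beta\|$ by (i) and (ii). Hence $|p-q|_\ZZ\le4\cost(\pi)^2$.
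\end{proof}

\section{Local Complexity}

We next count the configurations that occur in a small GW ball. There are two sources of complexity: atoms that merge near the given scale, and symmetries that appear near this scale.

Fix a representative of $\XX\in\G_n$. For a permutation $g$, we write $(a\circ g)_{\alpha\beta}\coloneqq a_{g\alpha,g\beta}$. Let $A(t)$ be the set of permutations $g$ of $I_t$ such that
\begin{gather}
p^t_{g\alpha}/p^t_\alpha\in[\tfrac12,2]
\quad\text{and}\quad
\rho_\XX(g\alpha,g\beta)/\rho_\XX(\alpha,\beta)\in[\tfrac12,2]
\qquad(\alpha\ne\beta),\label{eq:A1}\\
\|a\circ g-a\|_{p^t}^2+|p^t\circ g-p^t|_{\rho_\XX|I_t}\le t^2.\label{eq:A2}
\end{gather}
For a \emph{scale} $\delta$, by which we mean an integer power of two, we put
\[
r\coloneqq\delta/\Lambda,\qquad\theta\coloneqq\Lambda\delta,\qquad T\coloneqq\Lambda^2\delta,\qquad k\coloneqq|I_r\setminus I_T|.
\]
With a large absolute constant $C_1$, the \emph{complexity} of $\XX$ at scale $\delta$ is
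\[
h(\XX,\delta)\coloneqq C_1k\log n+\log|A(T)|-\log|A(r)|.
\]
Each atom contributes to $k$ at no more than $3\log_2\Lambda$ scales. The function $\log|A(t)|$ is nonnegative, constant for small $t$, and zero for large $t$. Telescoping therefore gives
\begin{equation}\label{eq:sum}
\sum_\delta h(\XX,\delta)\lesssim n\log^2n.
\end{equation}

For each $\XX'\in\G_n$, fix a space $\hat\XX'$ with as few atoms as possible subject to $\GW(\XX',\hat\XX')\le2\delta$. We make it a $\theta$-layout whose clusters are the fibres of its own map $\rep_\theta$, with the representatives as centres. This construction does not refer to $\XX$. Let
\[
\Y\coloneqq\{\hat\XX':\GW(\XX,\XX')\le\delta\},
\]
and let $\Y^\sharp$ consist of all \emph{labelings} $\YY^\lambda$, where $\YY\in\Y$ and $\lambda\colon\{1,\dots,|J|\}\to J$ is a bijection.

\begin{theorem}[Covering]\label{thm:cover}
The complexity $h=h(\XX,\delta)$ satisfies $h\ge k\log n$, and the following holds.
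\begin{enumerate}[(i)]
\item The set $\Y$ splits into $n^{O(k)}\le e^h$ classes. After reindexing, any two members of a class satisfy $\Delta\lesssim\delta$. In particular, $\Y^\sharp$ is covered by $n^{O(n)}$ sets of $\Delta$-diameter $O(\delta)$.
\item Every subset of $\Y^\sharp$ of $\Delta$-diameter at most $n^2\delta$ is covered by at most $e^h$ sets of $\Delta$-diameter $O(\delta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\ZZ\coloneqq\XX_r$. In this proof, $p$ stands for its weight vector $p^r$. By \eqref{eq:prune} and \eqref{eq:rowcomp}, we have $\GW(\XX,\ZZ)\le\delta$ and $\rho_\ZZ=(1+o(1))\rho_\XX$ on $I_T$. Thus $I_T$ is $T/2$-separated in $\ZZ$.

Let $\YY\in\Y$. By minimality, it has at most $|I_r|$ atoms, and there is a plan $\pi$ between $\ZZ$ and $\YY$ of cost at most $4\delta$. Lemma~\ref{lem:match} provides a set $N\subset I_T$ of matched atoms. They are centres of $\YY$ by parts (i) and (ii) of that lemma. At most $3k$ atoms of either space are unmatched. We name those of $\YY$ by an initial segment of a fixed list of new symbols, and we index the clusters by the names of their centres. The centre of the cluster of an atom $i$ is denoted by $\bar\imath$.

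\emph{Step 1: The kernel.}
For each atom $i$ of $\YY$, draw atoms $u(i)$ and $v(i)$ of $\ZZ$ with law $\pi_{\cdot i}/q_i$, all independently. Then $\|b-a\circ(u\times v)\|_q^2$ and $\sum_iq_i\|\chi_i-\varphi_{u(i)}\|^2$ have expectation $\cost(\pi)^2$, and $\E\,u_\#q=p$. By Markov's inequality and Lemma~\ref{lem:match}(i), we can fix $u,v$ such that
\begin{equation}\label{eq:uv}
\|b-a\circ(u\times v)\|_q\lesssim\delta,\qquad
\sqrt{q_i}\,\|\chi_i-\varphi_{u(i)}\|\lesssim\delta,\qquad
u_\#q\le10np,\qquad u|_N=\mathrm{id},
\end{equation}
and such that the last three properties also hold for $v$. In particular,
\begin{equation}\label{eq:ell}
\rho_\YY(j,l)=(1+o(1))\,\rho_\ZZ(u(j),u(l))\qquad\text{for centres }j\ne l.
\end{equation}
If $i$ is not a centre, let $E_i$ be its interval and $d_i\coloneqq\rho_\ZZ(u(i),u(\bar\imath))$. By \eqref{eq:prune} and \eqref{eq:uv}, we have $\sqrt{q_i}\,d_i\le2n\theta$. Since clusters are ordered by weight, both endpoints $s$ of $E_i$ are at most $nq_i$. Therefore
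\begin{equation}\label{eq:end}
d_i^2s/\delta^2\in[0,4n^3\Lambda^2].
\end{equation}
Note that this range is polynomial although $q_i$ may be arbitrarily small.

\emph{Step 2: The masses.}
For an atom of either space, let $\nu(\cdot)$ be a centre of $\YY$ with nearest row. The map $\nu$ fixes matched atoms and centres. We have
\[
P-\nu_\#p=\sum_iq_i(\one_{\bar\imath}-\one_{\nu(i)})+\sum_{\alpha,i}\pi_{\alpha i}(\one_{\nu(i)}-\one_{\nu(\alpha)}).
\]
The choice of $\nu$ gives
\[
\rho_\YY(\bar\imath,\nu(i))\le2\rho_\YY(i,\bar\imath),\qquad
\rho_\YY(\nu(i),\nu(\alpha))\le2\rho_\YY(i,\bar\imath)+2\|\chi_i-\varphi_\alpha\|.
\]
Hence the whole flow has cost $O(n^3\theta^2)$. If $i$ is matched, then $\rho_\YY(i,\bar\imath)=0$. If $\alpha$ is matched, then $\rho_\YY(\nu(i),\alpha)\le2\rho_\YY(i,\alpha)\le4\|\chi_i-\varphi_\alpha\|$. The terms involving a matched atom thus have total cost $O(\delta^2)$. The other terms are supported in
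\[
J_0\coloneqq\{\nu(\alpha),\nu(i),\bar\imath:\ \alpha,i\text{ unmatched}\},\qquad|J_0|\le9k.
\]
By \eqref{eq:ell}, the norm $|\cdot|_\YY$ is determined by $u$ up to a factor $2$. By volume comparison, its ball of radius $O(n^3\theta^2)$ within the vectors supported in $J_0$ has an $O(\delta^2)$-net of size $n^{O(k)}$ that depends only on $J$, $J_0$ and $u$. We conclude that
\begin{equation}\label{eq:mass}
P=\nu_\#p+\xi+e,\qquad|e|_\YY\lesssim\delta^2,
\end{equation}
where $\xi$ belongs to this net.

\emph{Step 3: The classes.}
We classify $\YY$ by the following data:
\begin{itemize}
\item the set $N$ and the number of unmatched atoms of $\YY$;
\item the values of $i\mapsto\bar\imath$, $u$, $v$ and $\nu$ on unmatched atoms;
\item the numbers \eqref{eq:end} and their analogues for $v$, rounded down to multiples of $n^{-3}$;
\item the vector $\xi$.
\end{itemize}
There are $n^{O(k)}$ classes. Let $\YY,\YY'$ be in the same class. By \eqref{eq:ell} and \eqref{eq:mass}, both $|P-P'|_\YY$ and $|P-P'|_{\YY'}$ are $O(\delta^2)$. Hence $|P_j-P'_j|\lesssim\Lambda^{-2}\min(q_j,q_j')$.

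Let $U$ be the function on $J\times[0,\infty)$ that equals $u(i)$ on the interval of $i$, and define $V,U',V'$ in the same way. Regard the rows $a_\alpha$ of $a$ as elements of $L^2(p)$. On cluster $j$,
\[
a_U=a_{u(j)}+\sum_{i\ne j,\ \bar\imath=j}\one_{E_i}\,(a_{u(i)}-a_{u(j)}).
\]
Since the rounded endpoints agree, we obtain
\[
\Bigl(\int\rho_\ZZ(U,U')^2\Bigr)^{1/2}\le\sum_id_i\,|E_i\mathbin{\triangle}E_i'|^{1/2}\lesssim\frac\delta{\sqrt n},
\]
and likewise for $V,V'$. All four functions push the Lebesgue measure on $\Omega_P$ forward to at most $20np$. Changing one argument at a time thus yields $\|a\circ(U\times V)-a\circ(U'\times V')\|_P\lesssim\delta$. With \eqref{eq:uv} for $\YY$ and $\YY'$, this gives $\Delta(\YY,\YY')\lesssim\delta$.

\emph{Step 4: Symmetries.}
Fix one member $\YY$ of a class. Remove from $N$ the set $J_0$, the images of the unmatched atoms under $u$ and $v$, and the set $\rep_T(I_r\setminus I_T)$. Call the remainder $N_0$. It omits $O(k)$ elements of $I_r$ and of $J$. The clusters indexed by $N_0$ are singletons. On $N_0$, we have $p^T=p=(1+o(1))q$ and $\rho_\YY=(1+o(1))\rho_\XX$.

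Let $g$ be a permutation of $N_0$, extended by the identity. It commutes with $u$ and $v$, and
\begin{equation}\label{eq:g}
\Delta(\YY,\YY^g)^2=\|b\circ g-b\|_q^2+|P\circ g-P|_\YY,\qquad
P\circ g-P=(p\circ g-p)+(e\circ g-e).
\end{equation}
Here $p\circ g-p$ is supported in $N_0$. If $q\circ g/q\in[M^{-1},M]$, then the definition of the row distance shows for all atoms $i,i'$ that
\begin{equation}\label{eq:grow}
M^{-1/2}\bigl(\rho_\YY(i,i')-\epsilon\bigr)\le\rho_\YY(gi,gi')\le M^{1/2}\bigl(\rho_\YY(i,i')+\epsilon\bigr),
\qquad\epsilon\coloneqq\frac{2\|b\circ g-b\|_q}{\sqrt{\min(q_i,q_{i'})}}.
\end{equation}
We claim:
\begin{enumerate}[(a)]
\item If $g=g_1^{-1}g_2$ with $g_1,g_2\in A(r)$, then $\Delta(\YY,\YY^g)\lesssim\delta$.
\item If $\Delta(\YY,\YY^g)\le n^3\delta$, then $g\in A(T)$.
\end{enumerate}

In case (a), composition with $g_1^{\pm1}$ or $g_2$ changes the norms in \eqref{eq:A2} by bounded factors, because of \eqref{eq:A1}. So $g$ satisfies \eqref{eq:A2} for $t=r$ up to a constant, and $q\circ g\asymp q$. By \eqref{eq:uv},
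\[
\|b\circ g-b\|_q\lesssim\delta+\|(a\circ g-a)\circ(u\times v)\|_q\lesssim\delta+nr\lesssim\delta.
\]
Now \eqref{eq:grow} shows that $g$ changes distances between centres by bounded factors, whence $|e\circ g|_\YY\lesssim\delta^2$. Also $|p\circ g-p|_\YY\lesssim nr^2$ by \eqref{eq:restrict}. Thus (a) follows from \eqref{eq:g}.

In case (b), Lemma~\ref{lem:chart}(ii) shows that $g$ changes weights and distances of centres by factors $1+o(1)$. This gives the first half of \eqref{eq:A1}. With \eqref{eq:g} and \eqref{eq:restrict}, it also gives $|p^T\circ g-p^T|_{\rho_\XX|I_T}\lesssim n^7\delta^2$. For $\alpha\in I_T$, choose $i(\alpha)$ with $\pi_{\alpha i(\alpha)}\ge p_\alpha/n$. By Lemma~\ref{lem:match}, the map $i(\cdot)$ commutes with $g$. Moreover,
\[
\sqrt{p_\alpha p_\beta}\,|a_{\alpha\beta}-b_{i(\alpha)i(\beta)}|\le4n\delta,\qquad
\sqrt{p_\alpha p_\beta}\,|(b\circ g-b)_{i(\alpha)i(\beta)}|\le n^4\delta.
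\]
Summing over $\alpha,\beta$ and using $p^T\le np$, we find $\|a\circ g-a\|_{p^T}\lesssim n^6\delta$. This proves \eqref{eq:A2}. Finally, $I_T$ is $T/2$-separated, so \eqref{eq:rowcomp} and \eqref{eq:grow} show that the four numbers
\[
\rho_\ZZ(\alpha,\beta),\quad\rho_\YY(i(\alpha),i(\beta)),\quad\rho_\YY(gi(\alpha),gi(\beta)),\quad\rho_\ZZ(g\alpha,g\beta)
\]
agree up to factors $1+o(1)$. This is the second half of \eqref{eq:A1}.

\emph{Step 5: Counting.}
At least $n^{-O(k)}|A(r)|$ elements of $A(r)$ agree on $I_r\setminus N_0$. Fix one of them, $g_1$, and let $B$ consist of the products $g_1^{-1}g_2$, where $g_2$ runs through all of them. These are permutations of $N_0$. By (a) and (b), $B\subset A(T)$, so
\[
\log|A(T)|-\log|A(r)|\ge-O(k\log n).
\]
For large $C_1$, this yields $h\ge k\log n$ and completes (i).

For (ii), split the given subset according to the class and to the restriction of $\lambda^{-1}$ to $J\setminus N_0$. There are $n^{O(k)}$ parts. Within one part, replace each $\YY'^\lambda$ by $\YY^\lambda$, at distance $O(\delta)$. Among the labelings that occur, choose a maximal family $\lambda_1,\dots,\lambda_s$ with mutual distances at least $C\delta$. Recall that $\Delta(\YY^\lambda,\YY^{g\lambda})=\Delta(\YY,\YY^g)$. For large $C$, claim (a) shows that the sets $B\lambda_1,\dots,B\lambda_s$ are disjoint. Each of their elements has the form $g\lambda_1$ with a permutation $g$ of $N_0$ and $\Delta(\YY,\YY^g)\lesssim n^2\delta$. By (b), $s|B|\le|A(T)|$. Altogether, $n^{O(k)}|A(T)|/|A(r)|\le e^h$ sets suffice.
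\end{proof}

\section{Single-scale Embeddings}

In this section, we turn the covering theorem into Lipschitz maps. The choices made so far are discontinuous, and the first lemma removes this defect. It combines a duality argument in the spirit of Ball \cite{Ball} with an entropy estimate for random walks as in \cite{BDKY}. For normed spaces, a passage from short summaries to embeddings appears in \cite{AKR}.

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $\mathcal M\subset\G_n$ be finite and randomly coloured with $m\ge2$ colours, and let $\mathcal P$ be a set of pairs. Suppose that for each $(x,y)\in\mathcal P$ there is a random set $\mathcal C$ of colours such that the colour of $z\in\mathcal M$ lies in $\mathcal C$ with probability at least $0.9$ if $\GW(x,z)\le\delta$, and at most $0.1$ if $\GW(y,z)\le\delta$. Then there is an $O(\sqrt{\log m}/\delta)$-Lipschitz map $\psi$ from $\mathcal M$ into the unit sphere of a Hilbert space with $\|\psi(x)-\psi(y)\|\ge\frac13$ on $\mathcal P$.
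\end{lemma}

\begin{proof}
The kernels $\|\psi(x)-\psi(y)\|^2$ of maps into unit spheres form a compact convex set. By the separation theorem, it suffices to show the following. For all positive symmetric weights $\alpha$ and every probability vector $\beta$ on $\mathcal P$, there is $\psi$ with
\[
\sum\alpha_{xy}\|\psi(x)-\psi(y)\|^2\lesssim E\log m,\qquad
\sum\beta_{xy}\|\psi(x)-\psi(y)\|^2\ge\tfrac19,
\]
where $E\coloneqq\delta^{-2}\sum\alpha_{xy}\GW(x,y)^2$.

Choose a positive probability vector $\mu$ that dominates a quarter of each marginal of $\beta$. Let $(\xi_s)$ be the Markov chain with jump rates $\alpha_{xy}/\mu_x$, which is reversible for $\mu$. Markov type~2, applied to time steps tending to zero, gives $\E_\mu\GW(\xi_0,\xi_s)^2\lesssim sE\delta^2$. Hence there is $s_0\asymp1/E$ such that, for $s\le s_0$, the event $\GW(\xi_0,\xi_s)>\delta$ has probability at most $0.04$ when $\xi_0$ follows either marginal of $\beta$.

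Given the colouring, let $f_{s,c}(x)$ be the probability that $\xi_s$ has colour $c$ when $\xi_0=x$. Then $\psi_s(x)\coloneqq(\sqrt{f_{s,c}(x)})_c$ is a unit vector in the space of square-integrable $\mathbb R^m$-valued random variables. The entropy $S(s)\coloneqq-\sum_{x,c}\mu_xf_{s,c}(x)\log f_{s,c}(x)$ lies in $[0,\log m]$, and
\begin{align*}
S'(s)&=\frac12\sum_{x,y,c}\alpha_{xy}\bigl(f_{s,c}(x)-f_{s,c}(y)\bigr)\bigl(\log f_{s,c}(x)-\log f_{s,c}(y)\bigr)\\
&\ge2\sum_{x,y,c}\alpha_{xy}\Bigl(\sqrt{f_{s,c}(x)}-\sqrt{f_{s,c}(y)}\Bigr)^2.
\end{align*}
Taking expectations and integrating over $[0,s_0]$, we find $s\le s_0$ for which $\psi_s$ satisfies the first inequality. For the second, Cauchy--Schwarz gives
\[
2\|\psi_s(x)-\psi_s(y)\|\ge\E\sum_{c\in\mathcal C}\bigl(f_{s,c}(x)-f_{s,c}(y)\bigr).
\]
The $\beta$-average of the right-hand side is at least $0.8-0.08$. Jensen's inequality finishes the proof.
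\end{proof}

From now on, $\kappa\coloneqq C_2D$ with a large absolute constant $C_2$. Since $h$ need not be continuous, we work with
\[
h_*(\XX,\delta)\coloneqq\min\{h(\XX',\delta):\GW(\XX,\XX')\le\delta/2\}.
\]
The minimum exists because $h$ takes finitely many values.

\begin{proposition}[Single Scale]\label{prop:single}
For every finite $\mathcal M\subset\G_n$, every scale $\delta$ and every $H\ge1$, there is an $O(\sqrt H/\delta)$-Lipschitz map $\psi_{\delta,H}$ from $\mathcal M$ into the unit sphere of a Hilbert space such that $\|\psi_{\delta,H}(\XX)-\psi_{\delta,H}(\XX')\|\ge\frac13$ whenever
\[
\GW(\XX,\XX')\ge\kappa\delta\qquad\text{and}\qquad h_*(\XX,\delta),\,h_*(\XX',\delta)\le H.
\]
\end{proposition}

\begin{proof}
We first attach a probability density $Q_\XX$ to each $\XX\in\mathcal M$. Draw a uniformly random labeling $\YY$ of $\hat\XX$. Round the numbers $n^2\log P_j$ and $n^2\log\rho_\YY(j,l)$, $j<l$, to adjacent integers, independently and without bias. This gives a frame $F$ that fits $\YY$. Let $Q_\XX$ be the density of
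\[
(F,\ \Phi_F(\YY)+tG),\qquad t\coloneqq D\delta/\sqrt H,
\]
where $G$ is a standard Gaussian vector in the span of the finitely many values of $\Phi_F$ that can occur for $\mathcal M$. Gaussians averaged over an orbit were used for flat tori in \cite{ART}.

Let $\XX^0,\XX^1\in\G_n$ satisfy $h(\XX^i,\delta)\le H$ and $\GW(\XX^0,\XX^1)\ge(\kappa-1)\delta$. Let $\mathcal M_i$ consist of the elements of $\mathcal M$ within distance $\delta$ of $\XX^i$.

\emph{Domination.}
Apply Theorem~\ref{thm:cover}(i) to $\XX^0$. From each class that occurs in $\mathcal M_0$, choose one representative in $\mathcal M_0$, and let $\omega$ be the sum of their densities. Then $\int\omega\le e^H$. Let $\XX\in\mathcal M_0$ have the representative $\XX'$, and use the same labeling for both. By Lemma~\ref{lem:chart}(ii), the laws of their frames differ by $O(n^5/\Lambda)$ in total variation. For a common frame, the two Gaussian means differ by $O(t\sqrt H)$, so the log-likelihood ratio is $O(H)$ with probability $0.999$. Thus a part of $Q_\XX$ of mass $0.995$ is bounded by $e^{O(H)}Q_{\XX'}$. Where $Q_\XX$ exceeds twice this bound, that part is less than half of $Q_\XX$. Consequently, for an absolute constant $C$,
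\begin{equation}\label{eq:dom}
Q_\XX\le e^{CH}\omega\quad\text{outside a set of $Q_\XX$-probability at most }0.01.
\end{equation}

\emph{Separation.}
For a frame $F$, let $V_i$ be the set of vectors $\Phi_F(\YY)$ that can occur for $\mathcal M_i$. Layouts coming from $\mathcal M_0$ and $\mathcal M_1$ have GW distance at least $(\kappa-7)\delta$. Hence $\dist(V_0,V_1)\gtrsim\kappa\delta$ by Lemma~\ref{lem:chart}. Let $\mathcal N_i$ be a maximal $C'D\delta$-separated subset of $V_i$. For a suitable absolute $C'$, Theorem~\ref{thm:cover} and Lemma~\ref{lem:chart}(i) show that $|\mathcal N_i|\le n^{O(n)}$, and that each ball of radius $n\delta$ contains at most $e^H$ points of $\mathcal N_i$.

Let $W$ be the set of pairs $(F,z)$ such that $z$ is closer to $\mathcal N_0$ than to $\mathcal N_1$. For $v\in V_0$, take $w\in\mathcal N_0$ with $\|v-w\|\le C'D\delta$. If $C_2$ is large, every $w'\in\mathcal N_1$ satisfies $\|v-w\|\le\frac14\|w-w'\|$. Then $v+tG$ is at least as close to $w'$ as to $w$ with probability at most $\exp(-\|w-w'\|^2/(32t^2))$. Summing over $w'$ gives at most
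\[
e^He^{-cC_2^2H}+n^{O(n)}e^{-n^2/(32\log n)}\le0.01,
\]
where $c>0$ is absolute. By symmetry, $W$ has $Q_\XX$-probability at least $0.99$ on $\mathcal M_0$ and at most $0.01$ on $\mathcal M_1$.

\emph{Colouring.}
We use the Poisson functional representation \cite{LE}. Let $(z_i,s_i)$ be a unit-intensity Poisson process on the product of the sample space and $(0,\infty)$. Each $\XX$ selects the point minimizing $s_i/Q_\XX(z_i)$. The selected $z_i$ has density $Q_\XX$, and the minimum is a standard exponential variable. Colour the Poisson points independently and uniformly with $m\coloneqq\lceil500e^{(C+1)H}\rceil$ colours, and give $\XX$ the colour of its point. This colouring does not depend on $\XX^0,\XX^1$.

Consider the points with $z_i\in W$ and $s_i\le5e^{CH}\omega(z_i)$, and let $\mathcal C$ be the set of their colours. The expected number of these points is at most $m/100$. By \eqref{eq:dom}, an element of $\mathcal M_0$ selects one of them with probability at least $0.98-e^{-5}$. An element of $\mathcal M_1$ does so with probability at most $0.01$, so its colour lies in $\mathcal C$ with probability at most $0.02$.

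For a pair as in the statement, choose $\XX^0,\XX^1$ attaining the two values of $h_*$. Lemma~\ref{lem:smooth} with radius $\delta/2$ now applies.
\end{proof}

\section{Multi-scale Embedding}

By \eqref{eq:sum}, we can afford Proposition~\ref{prop:single} at all scales of complexity at least $\frac12$. At the infinitely many other scales, a space is close to one whose approximate symmetries are exact, and one chart covers a whole range of scales. A stratification by symmetry also underlies \cite{EB}.

All clusters in this section are singletons. Let $\Aut(\ZZ)$ be the group of permutations with $\ZZ^g=\ZZ$. We call $\ZZ$ \emph{$S$-rigid} if its atoms are $n^3S$-separated and $\Delta(\ZZ,\ZZ^g)\le S$ implies $g\in\Aut(\ZZ)$. The \emph{type} of $\ZZ$ is the pair formed by its number of atoms and $|\Aut(\ZZ)|$.

\begin{lemma}[Rigid Approximation]\label{lem:quiet}
If $h_*(\XX,\delta)<\frac12$, then $\XX$ is within distance $\delta$ of an $n^5\delta$-rigid space.
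\end{lemma}

\begin{proof}
After moving $\XX$ by at most $\delta/2$, we have $h(\XX,\delta)<\frac12$. Then $k=0$, so the atoms of $\ZZ\coloneqq\XX_r=\XX_T$ are $T/2$-separated. Furthermore, $A(r)\subset A(T)$ and $|A(T)|<2|A(r)|$. The left-hand side of \eqref{eq:A2} is comparable to $\Delta(\ZZ,\ZZ^g)^2$.

Let $\Gamma\coloneqq\{g:\Delta(\ZZ,\ZZ^g)\le\Lambda\delta\}$. For $g\in\Gamma$, Lemma~\ref{lem:chart} gives $gA(r)\subset A(T)$. Hence $gA(r)$ meets $A(r)$, which implies $\Delta(\ZZ,\ZZ^g)\lesssim r$. Therefore $\Gamma$ is closed under products and is a group. Let $\bar\ZZ$ arise by averaging the matrix and the weights of $\ZZ$ over $\Gamma$. By convexity, $\Delta(\ZZ,\bar\ZZ)\lesssim r$. Thus the atoms of $\bar\ZZ$ are $T/4$-separated, and $\GW(\XX,\bar\ZZ)\le\delta/2$. Finally, $\Delta(\bar\ZZ,\bar\ZZ^g)\le n^5\delta$ implies $g\in\Gamma\subset\Aut(\bar\ZZ)$.
\end{proof}

\begin{lemma}[Rigid Spaces]\label{lem:rigid}
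There is an absolute $c>0$ such that the following holds for all $S>0$.
\begin{enumerate}[(i)]
\item Two $S$-rigid spaces at distance at most $cS$ have the same type.
\item If $\ZZ$ is $S$-rigid, $\YY$ has the same type, and $\GW(\YY,\ZZ)\le cS$, then $\YY$ is $cS$-rigid.
\item With $s\coloneqq S/n^3$, there is an $O(D)$-Lipschitz map $\zeta_s$ from $\G_n$ into the ball of radius $s$ of a Hilbert space such that $\|\zeta_s(\YY)-\zeta_s(\YY')\|\gtrsim\GW(\YY,\YY')$ for all $S$-rigid $\YY,\YY'$ at distance at most $2s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ZZ=(I,a,p)$ be $S$-rigid, and let $\YY$ have at most as many atoms, with $\GW(\YY,\ZZ)\le cS$. By Lemma~\ref{lem:match}, the atoms of $\YY$ can be named so that $\Delta(\ZZ,\YY)\lesssim cS$. If $\Delta(\YY,\YY^g)\le cS$, then $\Delta(\ZZ,\ZZ^g)\lesssim cS$, so $g\in\Aut(\ZZ)$ for small $c$. In particular, $\Aut(\YY)\subset\Aut(\ZZ)$. This proves (ii), and exchanging the roles proves (i).

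Now label all $S$-rigid spaces within $cS$ of $\ZZ$ in this way. They have the same automorphism group. For two of them, Lemma~\ref{lem:match} gives $g$ with $\Delta(\YY,\YY'^g)\lesssim\GW(\YY,\YY')$. As before, $g\in\Aut(\ZZ)=\Aut(\YY')$. With Lemma~\ref{lem:chart}(ii), we obtain
\begin{equation}\label{eq:local}
\GW(\YY,\YY')^2\asymp\|b-b'\|_p^2+|q-q'|_\ZZ.
\end{equation}
By \eqref{eq:psi}, these spaces admit a chart $\Phi_\ZZ$ with $\GW(\YY,\YY')\lesssim\|\Phi_\ZZ(\YY)-\Phi_\ZZ(\YY')\|\lesssim D\GW(\YY,\YY')$.

We patch the charts with high powers of bump functions, as in \cite{JLS}. Let $S'\coloneqq cS/2$, and let $(\ZZ_i)$ be a maximal family of $S$-rigid spaces with mutual distances at least $S'$. For $S$-rigid $\YY$, put $\beta_i(\YY)\coloneqq(2-\GW(\YY,\ZZ_i)/S')_+$. Then $\max_i\beta_i\ge1$. By \eqref{eq:local} and volume comparison, only $e^{O(n^2)}$ of the $\beta_i$ are nonzero at any point. Choose $m=O(n^2)$ with $2^{m-1}$ larger than this number. Splitting the coordinates at $\frac12$ gives $\|\beta^{m-1}\|\le2\|\beta^m\|+1\le3\|\beta^m\|$ in $\ell^2$. Therefore
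\[
\|\beta^m(\YY)-\beta^m(\YY')\|\le\frac{3m}{S'}\GW(\YY,\YY')\bigl(\|\beta^m(\YY)\|+\|\beta^m(\YY')\|\bigr),
\]
so $\vartheta\coloneqq\beta^m/\|\beta^m\|$ is $O(n^2/S)$-Lipschitz.

The feature map $\gamma$ of the Gaussian kernel of width $s$ takes values in a unit sphere and satisfies $\|\gamma(v)-\gamma(v')\|\asymp\min(1,\|v-v'\|/s)$. Put $\gamma_i\coloneqq\gamma\circ\Phi_{\ZZ_i}$ and $\zeta_s\coloneqq s(\vartheta_i\gamma_i)_i$. Then
\[
s^{-2}\|\zeta_s(\YY)-\zeta_s(\YY')\|^2=\|\vartheta(\YY)-\vartheta(\YY')\|^2+\sum_i\vartheta_i(\YY)\vartheta_i(\YY')\|\gamma_i(\YY)-\gamma_i(\YY')\|^2.
\]
This gives the Lipschitz bound. It also gives the lower bound, since $\langle\vartheta(\YY),\vartheta(\YY')\rangle\ge\frac12$ at distance at most $2s$. Finally, extend $\zeta_s$ to $\G_n$ and project onto the ball.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Embeddability into a Hilbert space with a given distortion is determined by finite subsets, by compactness of the corresponding kernels. So let $\mathcal M\subset\G_n$ be finite. For each scale $\delta$ and each $H\in\{1,2,4,\dots\}$, set
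\[
\mathcal A_{\delta,H}\coloneqq\{\XX:h_*(\XX,\delta)\ge H/2\},\qquad
w_{\delta,H}\coloneqq\bigl(1-2\dist(\cdot,\mathcal A_{\delta,H})/\delta\bigr)_+.
\]
If $w_{\delta,H}(\XX)>0$, then $\XX$ is within $\delta/2$ of $\mathcal A_{\delta,H}$, and so $h(\XX,\delta)\ge H/2$. Since $h\ge0$, the bound \eqref{eq:sum} yields
\begin{equation}\label{eq:budget}
\sum_{(\delta,H):\,w_{\delta,H}(\XX)>0}H\lesssim n\log^2n.
\end{equation}
Let $\bar a(\XX)\coloneqq\sum p_\alpha p_\beta a_{\alpha\beta}$, which is $1$-Lipschitz. We define
\[
\Theta\coloneqq\bar a\ \oplus\ \bigoplus_{\delta,H}\kappa\delta\,w_{\delta,H}\,\psi_{\delta,H}\ \oplus\ \bigoplus_\delta w_{\delta,1}\,\zeta_{\kappa\delta}.
\]
The components of the first sum are $O(\kappa\sqrt H)$-Lipschitz, and those of the second are $O(\kappa)$-Lipschitz. A component contributes to $\Theta(\XX)-\Theta(\XX')$ only if its cutoff is positive at $\XX$ or $\XX'$. By \eqref{eq:budget}, $\Theta$ is $O(\sqrt n\log^{3/2}n)$-Lipschitz.

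Let $\XX\ne\XX'$ in $\mathcal M$, and choose $\delta$ with $\kappa\delta\le\GW(\XX,\XX')<2\kappa\delta$. It remains to show $\|\Theta(\XX)-\Theta(\XX')\|\gtrsim\kappa\delta$. Call a scale \emph{quiet} if $h_*<\frac12$ at this scale for both spaces.

Suppose first that $\delta$ is not quiet. Let $H\ge1$ be the least power of two that bounds both values of $h_*$. Then $w_{\delta,H}=1$ at one of the two spaces. For unit vectors, $\|w\psi-w'\psi'\|^2=(w-w')^2+ww'\|\psi-\psi'\|^2$. Hence Proposition~\ref{prop:single} gives the claim.

Suppose next that $\delta$ is quiet, and that $\delta'>\delta$ is the next scale that is not. For each scale $\epsilon\in[\delta,\delta')$, Lemma~\ref{lem:quiet} provides an $n^5\epsilon$-rigid space $\ZZ_\epsilon$ within $\epsilon$ of $\XX$. Consecutive ones have the same type by Lemma~\ref{lem:rigid}(i). Thus $\ZZ_\delta$ has the type of $\ZZ_{\delta'/2}$ and is within $\delta'$ of it. By Lemma~\ref{lem:rigid}(ii), $\ZZ_\delta$ is $n^3\kappa\delta'$-rigid. The same holds for the corresponding approximation $\ZZ'_\delta$ of $\XX'$. Their distance lies between $(\kappa-2)\delta$ and $2\kappa\delta'$. So Lemma~\ref{lem:rigid}(iii) gives, with an absolute $c'>0$,
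\[
\|\zeta_{\kappa\delta'}(\XX)-\zeta_{\kappa\delta'}(\XX')\|\ge c'(\kappa-2)\delta-O(D\delta)\gtrsim\kappa\delta,
\]
provided that $C_2$ is large. The cutoff $w\coloneqq w_{\delta',1}$ equals $1$ at one of the two spaces. Hence the left-hand side is at most
\[
\|(w\zeta_{\kappa\delta'})(\XX)-(w\zeta_{\kappa\delta'})(\XX')\|+\kappa\delta'|w(\XX)-w(\XX')|.
\]
Both terms are at most $\|\Theta(\XX)-\Theta(\XX')\|$, because the component $\kappa\delta'w\psi_{\delta',1}$ has norm $\kappa\delta'w$.

Finally, suppose that all scales from $\delta$ on are quiet. For large $\epsilon$, the space $\ZZ_\epsilon$ is within $2\epsilon$ of a fixed one-atom space, which is rigid at every scale. By the same chain argument, $\ZZ_\delta$ and $\ZZ_\delta'$ have one atom. On such spaces, $\bar a$ is an isometry, so $|\bar a(\XX)-\bar a(\XX')|\ge(\kappa-4)\delta$. Rescaling $\Theta$ by an absolute constant completes the proof.
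\end{proof}

\section{Lower Bound}

We conclude by realizing a quotient of the Hamming cube near a single reference. By Gallager \cite[Ch.~2]{Gal}, there is $\gamma>0$ such that, for every large $m$ divisible by $6$, some matrix $B\in\mathbb F_2^{(m/2)\times m}$ has exactly three ones in each column and no nonzero kernel vector of weight below $\gamma m$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take the largest such $m$ with $5m\le n$, and let $B_c$ be the support of column $c$. For $s\in\mathbb F_2^m$, we define a graph on $5m$ points. Each row $v$ has a fibre of two points $(v,0),(v,1)$. Each column $c$ has a fibre of four points $(c,y)$, where $y\in\mathbb F_2^{B_c}$ and $\sum_vy_v=s_c$. We join $(c,y)$ to $(v,y_v)$ for every $v\in B_c$.

Assign distinct numbers in $[1,1+\frac1{4n}]$ to all unordered pairs of fibres, including pairs of equal fibres. The distance of two different points is the number of their pair of fibres, increased by a small $\eta>0$ if they are adjacent. With uniform weights, this defines $\XX_s$. Let $\mathcal M$ be the family of these spaces, and let $\SS$ be the space obtained for $\eta=0$.

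The off-diagonal distances and their squares lie in $[1,1+\frac1n]$. Both matrices are therefore negative semidefinite on vectors with sum zero. Hence the spaces are Euclidean. Moreover, the squared cost is concave on the set of plans, so some bijection is optimal; see, e.g., \cite{Vay}.

A fibre-preserving bijection has cost at most $\eta$. The cost of any other bijection stays bounded away from zero as $\eta\to0$. So for small $\eta$, optimal bijections preserve the fibres. All fibre-preserving bijections from $\SS$ to $\XX_s$ have the same cost and are thus optimal. Composing one of them with an optimal bijection from $\XX_s$ to $\XX_{s'}$ proves (i).

A fibre-preserving bijection from $\XX_s$ to $\XX_{s'}$ acts on the row fibres by a shift $u\in\mathbb F_2^{m/2}$. It can be chosen to preserve all edges at the fibre of $c$ if and only if $s'_c=s_c+(B^{\mathsf T}u)_c$. Each column fibre meets twelve edges. Consequently, with the Hamming distance,
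\begin{equation}\label{eq:code}
\GW(\XX_s,\XX_{s'})^2\asymp\frac{\eta^2}{m^2}\dist(s-s',\im B^{\mathsf T}).
\end{equation}
Since $|\im B^{\mathsf T}|\le2^{m/2}$, a volume estimate shows that independent uniform $s,s'$ satisfy $\dist(s-s',\im B^{\mathsf T})\ge m/10$ with probability $1-o(1)$. In this event, $\GW(\XX_s,\XX_{s'})\ge R$ for a suitable $R\asymp\eta/\sqrt m$.

For (ii), we follow \cite{KN}. Let $\Theta$ have distortion $K$. The function $f(s)\coloneqq\Theta(\XX_s)$ is invariant under $\im B^{\mathsf T}$, so its Fourier transform is supported in $\ker B$. Thus
\[
\frac{\eta^2}m\lesssim\E\|f(s)-f(s')\|^2=2\sum_{w\ne0}\|\hat f(w)\|^2
\le\frac1{2\gamma m}\sum_{c=1}^m\E\|f(s)-f(s+\one_c)\|^2\lesssim\frac{K^2\eta^2}{m^2},
\]
which gives $K\gtrsim\sqrt m$.

For (iii), compare the independent pair with the following pair. Let $s$ be uniform. Obtain $s'$ by adding a uniform element of $\im B^{\mathsf T}$ and flipping each bit with probability $\epsilon\coloneqq c/K^2$. For a small absolute $c$, \eqref{eq:code} gives $\GW\le R/K$ with probability $0.99$. For some fixed value of the shared randomness, the summaries thus distinguish the two distributions with advantage $\frac14$. On functions with mean zero, the transition operator from $s$ to $s'$ has norm at most $(1-2\epsilon)^{\gamma m}$. If the possible summaries have probabilities $\mu_1,\dots,\mu_{2^b}$, the advantage is therefore at most
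\[
(1-2\epsilon)^{\gamma m}\sum_{i,j}\sqrt{\mu_i\mu_j}\le2^be^{-2\gamma\epsilon m}.
\]
Hence $b\gtrsim m/K^2$.
\end{proof}

\begin{remark}
For $N$ inputs, the Johnson--Lindenstrauss lemma reduces the embedding of Theorem~\ref{thm:main} to $O(\log N)$ coordinates. By Theorem~\ref{thm:lower}(iii), nonlinear summaries of polylogarithmic size in $n$ can improve its accuracy only by logarithmic factors. Two questions remain open here. A factor $\log^{3/2}n$ separates the two bounds, and the embedding is an existence result for which we claim no efficient algorithm.
\end{remark}

\end{document}
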